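# Naive Exploration Is Rarely Beaten in Online LQR

Claude

*Autonomous unpublished manuscript*

## Abstract

Simchowitz and Foster showed that naive exploration attains the minimax regret $\widetilde\Theta(\sqrt{d_u^2d_xT})$ for the linear quadratic regulator with unknown dynamics. We determine on how many systems this rate can be beaten.

Near any nondegenerate instance, an algorithm can improve on the rate by a factor $q$ on at most a $(C/q)^{d_xd_u}$ fraction of systems, where $C$ depends only on operator norms. The exponent is sharp. As a consequence, $b$ bits of arbitrary advice about the system reduce the optimal regret by a factor of essentially $2^{b/(d_xd_u)}$.

Every algorithm that runs indefinitely suffers the minimax rate on one fixed system at all large horizons. For $0<\alpha\le 1/2$, the nondegenerate systems on which its regret is $o(T^\alpha)$ have Hausdorff dimension at most
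$$\min\{d_x^2/(1-\alpha),\ d_x^2+\alpha d_xd_u\}.$$
A single algorithm attains this dimension for every $\alpha$.

## 1 Introduction

The linear quadratic regulator (LQR) is the standard model for studying exploration in continuous control, and its worst case is well understood. Simchowitz and Foster (2020) proved that certainty equivalence with random input noise has regret $\widetilde O(\sqrt{d_u^2d_xT})$. They also proved that every algorithm has regret of this order on some system near any nondegenerate instance.

Their hard system is chosen after the algorithm and the horizon. The statement leaves room for an algorithm that does far better on 99% of systems, or for a small amount of prior knowledge to remove the difficulty. We therefore ask:

> *On how many systems can one algorithm do better than naive exploration?*

**Regret on Individual Systems.** An unknown system $\theta=(A,B)$ evolves as
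$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad x_1=0,$$
where $x_t\in\mathbb R^{d_x}$, $u_t\in\mathbb R^{d_u}$, and the $w_t$ are independent $\mathcal N(0,I)$ vectors. The learner pays a known quadratic cost $\ell(x_t,u_t)$. With $J_\theta$ the optimal average cost, its expected regret is
$$\mathrm{Reg}_T(\theta)=\mathbb E_\theta\sum_{t=1}^T\ell(x_t,u_t)-TJ_\theta .$$
We study the sublevel sets of $\theta\mapsto\mathrm{Reg}_T(\theta)$. Throughout, we write
$$\lambda_T=\sqrt{d_u^2d_xT},\qquad D=d_xd_u,\qquad N=d_x^2 .$$
The space of systems has dimension $N+D$.

### 1.1 Contributions

Our first result is a strong converse.

**Theorem 1 (informal).** *For every algorithm, the fraction of systems with regret at most $\lambda$ is at most $(C\lambda/\lambda_T)^D$.*

In particular, the minimax lower bound holds on all but a $2^{-D}$ fraction of systems. The next result fixes the system and lets the horizon grow.

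**Theorem 2 (informal).** *Every algorithm has regret $\Omega(\lambda_T)$ at all large horizons on some fixed system. On almost every system its regret is eventually at least $\sqrt T/(\log T)^{1/D+o(1)}$. The systems on which its regret is $o(T^\alpha)$ have dimension at most*
$$\phi(\alpha):=\min\Big\{\frac{N}{1-\alpha},\ N+\alpha D\Big\},\qquad 0<\alpha\le\tfrac12 .$$

**Theorems 3 and 4 (informal).** *The exponent $D$, the power $1/D$ of the logarithm, and the function $\phi$ are all best possible.*

The extremal sets for $\phi$ are fractals. An affine model class that admits regret below $\sqrt T$ near a nondegenerate system has dimension at most $N$ (Liu, 2026a, Theorem 1 and Corollary 2). Our classes are strictly larger.

### 1.2 Our Approach

The lower bounds rest on one inequality, which is proved separately for each trajectory. We regress the observed inputs on the observed states to obtain a gain $\bar K$. We then slice the parameter space into the affine sets on which $A+B\bar K$ is constant.

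On each slice, the systems for which the trajectory has low regret lie in a small ball, while the likelihood is spread over a much larger ball. Comparing the two volumes gives Theorem 1. Because the slices depend on the data, the comparison remains sharp far below regret $\sqrt T$.

For fixed systems, we use boxes of side $r$ in the $D$ directions that optimal feedback cannot detect, and of side $r^2$ in the other $N$ directions. The matching algorithms use binning and a self-affine construction adapted to these directions.

**Related Work.** Square-root upper bounds go back to Abbasi-Yadkori and Szepesvári (2011); see also Mania et al. (2019). The closest work to ours is the lower bound of Simchowitz and Foster (2020). We take two ideas from it. One is the regression of inputs on states. The other is the family of perturbations $(A-\Delta K,B+\Delta)$, whose role goes back to Polderman (1986). The derivative of the optimal gain along this family is due to Abeille and Lazaric (2018).

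Cassel et al. (2020) gave another square-root lower bound. Ziemann and Sandberg (2025) and Tsiamis et al. (2022) sharpened the dependence on system parameters. These results bound a maximum or an average over systems. To our knowledge, no earlier work gives the sharp volume exponent or the dimension of the set of systems with low regret.

Polylogarithmic regret is possible when $B$ is known (Cassel et al., 2020; Jedra and Proutiere, 2022) and under identifiability conditions (Faradonbeh et al., 2020; Liu, 2026a; Vignola et al., 2026). Liu (2026b) determines the minimax exponent of a given affinely parameterized family through a power-law identifiability condition. Lemma 4.1, Lemma 5.2 and our use of pulses are in the same spirit. The new question here is how large a class with a given exponent can be.

Several ideas come from other fields:

- Lower bounds for most parameters have precedents in superefficiency (Le Cam, 1953; Barron and Hengartner, 1998) and universal coding (Rissanen, 1984; Merhav and Feder, 1995).
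- Our binning follows Wyner and Ziv (1976).
- Our fractals are nonlinear versions of the carpets of Bedford (1984) and McMullen (1984).
- The nested boxes of Section 4.2 are modeled on constructions of badly approximable numbers (Schmidt, 1966).

### 1.3 Organization

Section 2 states the results, and Section 3 proves the slicing inequality. Section 4 proves the lower bounds. Section 5 gives the algorithms and their analysis. Routine estimates are proved in Appendix A.

### 1.4 Preliminaries

**Assumptions.** The cost is $\ell(x,u)=x^\top R_xx+u^\top u$ with $R_x\succeq I$. For stabilizable $\theta$, let $P_\theta\succeq I$ be the stabilizing solution of the Riccati equation, so that $J_\theta=\operatorname{tr}P_\theta$. Put
$$H_\theta=I+B^\top P_\theta B,\qquad K_\theta=-H_\theta^{-1}B^\top P_\theta A,\qquad F_\theta=A+BK_\theta=(I+BB^\top P_\theta)^{-1}A .$$
Let $\Theta$ be the set of stabilizable systems with $A$ invertible. We call these systems nondegenerate. The set $\Theta$ is open and has full measure.

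**Policies.** A policy chooses $u_t$ as a measurable function of $x_1,\dots,x_t$ and a random seed. In Theorems 1 and 3 it may depend on $T$. In Theorems 2 and 4, one policy is run forever.

**Notation.** We write $|\cdot|$ for Euclidean and Frobenius norms, $\|\cdot\|$ for the operator norm, and $|x|_P^2=x^\top Px$. Fix a nominal system $\theta_\star\in\Theta$, which policies may know, and set
$$\kappa=\max\{2,\|P_\star\|,\|B_\star\|,\|F_\star^{-1}\|\},\qquad U_r=\{\theta:|A-A_\star|\le r,\ |B-B_\star|\le r\}.$$
Lemma 3.1 fixes a radius $r_0$, and we write $U=U_{r_0}$.

Positive constants $c,C$ depend only on $\kappa$. The symbol $C_d$ denotes a positive number that is at most $(d_x+d_u)^C$. These may change from line to line. The radius $r_0$ and a threshold $T_0$ may depend on the nominal instance, but not on the policy. The notation $O(\cdot)$ hides all fixed parameters.

## 2 Main Results

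### 2.1 Lower Bounds

**Intuition Behind the Lower Bound.** A learner with regret $\lambda$ has exploration energy about $\lambda$. It can therefore locate $B$ only to Frobenius accuracy $\sqrt{d_uD/\lambda}$. Yet it must play the optimal gain to accuracy $\sqrt{\lambda/T}$. The ratio of these two lengths is $\lambda/\lambda_T$, and the learner has to guess correctly in $D$ dimensions.

**Theorem 1.** *For every policy, every $T>T_0$, every $0<r\le r_0$ and every $\lambda\ge C_d/r^2$,*
$$\frac{\operatorname{vol}\{\theta\in U_r:\mathrm{Reg}_T(\theta)\le\lambda\}}{\operatorname{vol}(U_r)}\le\Big(\frac{C\lambda}{\lambda_T}\Big)^{D}.$$

Taking $\lambda=c\lambda_T$ recovers the local minimax rate on neighborhoods of radius $O(T^{-1/4})$. For fixed $r$, the theorem applies down to constant regret.

For a policy that runs forever, define
$$\mathrm{Fast}_\alpha=\{\theta\in\Theta:\mathrm{Reg}_T(\theta)=o(T^\alpha)\}.$$

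**Theorem 2.** *Every policy satisfies the following.*

1. *For a dense set of $\theta\in U$, we have $\mathrm{Reg}_T(\theta)\ge c\lambda_T$ for all large $T$.*
2. *For almost every $\theta\in\Theta$ and every $\nu>1/D$, we have $\mathrm{Reg}_T(\theta)\ge\sqrt T/(\log T)^\nu$ for all large $T$.*
3. *For every $\alpha\in(0,1/2]$, we have $\dim_H\mathrm{Fast}_\alpha\le\phi(\alpha)$.*

Thus regret $o(\sqrt T)$ is confined to a subset of $\Theta$ of codimension at least $D/2$. Polylogarithmic regret is confined to codimension at least $D$.

### 2.2 Upper Bounds

**Theorem 3.** *For every $T\ge2$ and $q\ge4$, there is a partition of $U$ into at most $(2q+1)^D$ Borel sets with the following property. For each set, some policy satisfies*
$$\mathrm{Reg}_T(\theta)\le \frac{C\lambda_T}{q}\sqrt{1+\frac{\log q}{D}}+C_d\log T$$
*at every $\theta$ in that set.*

The largest set fills at least a $(2q+1)^{-D}$ fraction of $U$, so the exponent in Theorem 1 is sharp.

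The two theorems also determine the value of prior knowledge. Suppose that an advisor who knows $\theta$ sends the learner $b$ bits. The optimal regret is then
$$\mathcal R_T(b)=\inf_{\pi_1,\dots,\pi_{2^b}}\ \sup_{\theta\in U}\ \min_i\ \mathrm{Reg}_T(\theta;\pi_i).$$

**Corollary 1.** *For $T>T_0$ and every integer $b\ge0$,*
$$c\,2^{-b/D}\lambda_T-\frac{C_d}{r_0^2}\ \le\ \mathcal R_T(b)\ \le\ C\,2^{-b/D}\lambda_T\sqrt{1+\frac b{D^2}}+C_d\log T .$$

For $b\le D^2$ and large $T$, the bounds match up to constants that depend only on $\kappa$. The advice in the upper bound consists of the digits of $B$ just beyond those that exploration will reveal.

Our last theorem shows that Theorem 2 is sharp.

**Theorem 4.**

1. *There is a policy such that, for almost every $\theta\in U$ and every $\nu<1/D$, we have $\mathrm{Reg}_T(\theta)\le\sqrt T/(\log T)^\nu$ for infinitely many $T$.*
2. *There is a policy with $\dim_H\mathrm{Fast}_\alpha=\phi(\alpha)$ for all $\alpha\in(0,1/2]$. It has regret $O(\sqrt T)$ at each $\theta\in U$, and regret $O(\log^5T)$ on a set of dimension $N$.*

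By part 1, the systems in Theorem 2(1) that are hard at all large horizons can form a null set.

### 2.3 Consequences for Stable Systems

Take $A_\star=I/2$, $\|B_\star\|\le1$ and $R_x=I$. Comparison with the zero controller gives $\|P_\star\|\le4/3$, and hence $\|F_\star^{-1}\|\le14/3$. The constants $c$ and $C$ above are then absolute, for all $d_x$ and $d_u$.

For scalar systems, $\phi(\alpha)=1+\alpha$. Within the plane of scalar systems, an algorithm can therefore beat $\sqrt T$ on a set of dimension $3/2$, and on no set of larger dimension.

## 3 Volume Bounds via Data-Dependent Slicing

We begin with two lemmas that are proved in Appendix A. The first says that, locally, a system is determined by its optimal gain together with one closed-loop matrix.

**Lemma 3.1 (Local geometry).** *Let $\gamma=1-1/(4\kappa)$. There are $L\ge2$, depending only on $\kappa$, and $r_0\in(0,1/4]$ such that $U\subset\Theta$ and the following hold. For all $\theta,\theta'\in U$ and all $K$ with $|K-K_\star|\le3Lr_0$:*

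- (a) $\|P_\theta\|,\|B\|,\|K\|\le L$, *and* $|(A+BK)x|_{P_\star}\le\gamma|x|_{P_\star}$ *for all $x$;*
- (b) $|K_\theta-K_{\theta'}|\le L|\theta-\theta'|$;
- (c) $|\theta-\theta'|\le L\big(|K_\theta-K_{\theta'}|+|A-A'+(B-B')K|\big)$.

In particular, the lemma covers every $K$ within $Lr_0$ of some $K_\theta$ with $\theta\in U$. Next, define
$$Z_T(\theta)=\sum_{t\le T}|u_t-K_\theta x_t|^2,\qquad z_T(\theta)=\mathbb E_\theta Z_T(\theta),\qquad \mathcal E_T=\Big\{\sum_{t\le T}x_tx_t^\top\succeq\tfrac T8I\Big\}.$$

**Lemma 3.2 (Regret and deviation).** *For every policy and every $\theta\in U$:*

- (a) $\mathrm{Reg}_T(\theta)\le Cz_T(\theta)$ *and* $z_T(\theta)\le C\,\mathrm{Reg}_{T+1}(\theta)+C_d$;
- (b) $\mathbb E_\theta\sum_{t\le T}|x_t|^2\le C_dT+Cz_T(\theta)$;
- (c) $\mathbb P_\theta\big(\{Z_T(\theta)\le cT\}\setminus\mathcal E_T\big)\le C_de^{-T/C_d}$.

We can now state the main inequality.

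**Proposition 3.3 (Slicing).** *Let $T\ge T_0$ and $1\le\lambda\le\lambda_T$. Put $\delta=\sqrt{8\lambda/T}$ and $s=\sqrt{d_uD/\lambda}$. Let $Q\subseteq U$ and $Q^+$ be Borel sets such that*
$$(A-\Delta K,\,B+\Delta)\in Q^+\quad\text{whenever }\theta\in Q,\ |K-K_\theta|\le\delta,\ |\Delta|\le s .$$
*Then every policy satisfies*
$$\int_Q\mathbb P_\theta\big(Z_T(\theta)\le\lambda\big)\,d\theta\le\Big(\frac{11L\lambda}{\lambda_T}\Big)^D\operatorname{vol}(Q^+).$$

*Proof.* Choose $T_0$ so that every $T\ge T_0$ satisfies
$$\sqrt{8\lambda_T/T}\le Lr_0,\qquad \lambda_T\le cT,\qquad C_de^{-T/C_d}\le\lambda_T^{-D},$$
with the constants of Lemma 3.2(c).

By conditioning on the seed, we may assume that the policy is deterministic. The inputs are then functions of $\mathbf x=(x_2,\dots,x_{T+1})$. Under any pair $\theta$, stabilizable or not, $\mathbf x$ has density
$$p_\theta(\mathbf x)=(2\pi)^{-Td_x/2}\exp\Big(-\frac12\sum_{t\le T}|x_{t+1}-Ax_t-Bu_t|^2\Big).$$

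Fix $\mathbf x\in\mathcal E_T$. Let $\bar K$ minimize $\sum_t|u_t-Kx_t|^2$, and let $\xi_t=u_t-\bar Kx_t$. Orthogonality of least squares gives
$$Z_T(\theta)=\sum_t|\xi_t|^2+\sum_t|(\bar K-K_\theta)x_t|^2 .$$
Hence
$$Z_T(\theta)\le\lambda\quad\Longrightarrow\quad\sum_t|\xi_t|^2\le\lambda\ \text{ and }\ |\bar K-K_\theta|\le\delta. \tag{3.1}$$

Fix a slice $\mathcal S=\{\theta:A+B\bar K=Y\}$, parameterized by $B$. Let $\mathcal G=\{\theta\in\mathcal S\cap Q:Z_T(\theta)\le\lambda\}$.

*The set $\mathcal G$ is small.* By (3.1), the optimal gains of any two points of $\mathcal G$ are within $2\delta$. Lemma 3.1(c) with $K=\bar K$ shows that $\mathcal G$ has diameter at most $2L\delta$. Its measure in the coordinate $B$ is therefore at most $\omega_D(2L\delta)^D$, where $\omega_D$ is the volume of the unit ball of $\mathbb R^D$.

*The likelihood is spread out.* Let $\theta\in\mathcal G$, and let $\Delta$ be uniform on $\{|\Delta|\le s\}$. The point $\theta_\Delta=(A-\Delta\bar K,B+\Delta)$ lies in $\mathcal S\cap Q^+$, and
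$$\log\frac{p_{\theta_\Delta}(\mathbf x)}{p_\theta(\mathbf x)}=\sum_t\langle x_{t+1}-Ax_t-Bu_t,\Delta\xi_t\rangle-\frac12\sum_t|\Delta\xi_t|^2 .$$
By symmetry, $\mathbb E\Delta=0$ and $\mathbb E\Delta^\top\Delta\preceq(s^2/d_u)I$. The mean of the right side is thus at least $-s^2\lambda/(2d_u)=-D/2$. Jensen's inequality gives
$$\int_{\mathcal S\cap Q^+}p_{\theta'}(\mathbf x)\,dB'\ge\omega_Ds^De^{-D/2}p_\theta(\mathbf x).$$

This holds for every $\theta\in\mathcal G$. Since $\delta/s=\sqrt8\,\lambda/\lambda_T$ and $2\sqrt{8e}<10$, the two estimates yield
$$\int_{\mathcal G}p_\theta(\mathbf x)\,dB\le\Big(\frac{10L\lambda}{\lambda_T}\Big)^D\int_{\mathcal S\cap Q^+}p_\theta(\mathbf x)\,dB .$$

The change of variables $(A,B)\mapsto(Y,B)$ has Jacobian one. Integrate over $Y$ and then over $\mathbf x\in\mathcal E_T$. Since each $p_\theta$ integrates to one,
$$\int_Q\mathbb P_\theta\big(Z_T(\theta)\le\lambda,\ \mathcal E_T\big)\,d\theta\le(10L\lambda/\lambda_T)^D\operatorname{vol}(Q^+).$$
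By Lemma 3.2(c), the complement of $\mathcal E_T$ adds at most $\lambda_T^{-D}\operatorname{vol}(Q)$. Since $Q\subseteq Q^+$ and $\lambda\ge1$, the result follows. ∎

## 4 Proofs of the Lower Bounds (Theorems 1 and 2)

### 4.1 Most Systems Are Hard

*Proof of Theorem 1.* Let $\lambda'=C\lambda$ with $C$ large. If $\mathrm{Reg}_T(\theta)\le\lambda$, then Lemma 3.2(a) and Markov's inequality give $\mathbb P_\theta(Z_{T-1}(\theta)\le\lambda')\ge1/2$. We may assume $\lambda'\le\lambda_{T-1}$, since otherwise the claim is trivial.

Apply Proposition 3.3 at horizon $T-1$ and level $\lambda'$, with $Q=U_r$ and $Q^+=U_{r+Ls}$. The condition $\lambda\ge C_d/r^2$ ensures that $Ls\le r/(N+D)$, so $\operatorname{vol}(Q^+)\le e\operatorname{vol}(Q)$. The fraction in the theorem is therefore at most
$$2e(11L\lambda'/\lambda_{T-1})^D\le(C\lambda/\lambda_T)^D.\qquad∎$$

*Proof of the lower bound in Corollary 1.* Suppose that $2^b$ policies together achieve regret at most $\lambda$ on all of $U$, where $\lambda\ge C_d/r_0^2$. Theorem 1 gives $1\le2^b(C\lambda/\lambda_T)^D$. Regret is always at least $-C_d$ by Lemma 3.2(a). We may therefore take $\lambda=\mathcal R_T(b)+C_d/r_0^2$, with a larger $C_d$. ∎

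*Proof of Theorem 2(2).* Let $1/D<\nu'<\nu$. By Theorem 1, the set $\{\theta\in U:\mathrm{Reg}_{2^k}(\theta)\le2^{k/2}k^{-\nu'}\}$ has volume $O(k^{-\nu'D})$, which is summable. Almost every $\theta\in U$ thus lies in only finitely many of these sets.

Since $z_T$ is nondecreasing, Lemma 3.2(a) gives $\mathrm{Reg}_T\ge c\,\mathrm{Reg}_{2^k}-C_d$ for $T>2^k$. This proves the claim on $U$. Finally, countably many such neighborhoods cover $\Theta$, and it suffices to treat rational $\nu$. ∎

### 4.2 One System That Is Hard at All Horizons

For $\theta\in U$, define
$$v(\theta,\theta')=|A'-A+(B'-B)K_\theta|,\qquad Q(\theta,r)=\{\theta':|B'-B|\le r,\ v(\theta,\theta')\le r^2\}.$$
The volume of the box $Q(\theta,r)$ is proportional to $r^n$, where $n=D+2N$.

Let $r\le1$ and $\theta'\in Q(\theta,r)\cap U$. Then $|\theta'-\theta|\le3Lr$, and so $|K_{\theta'}-K_\theta|\le3L^2r$. Every $\theta''\in Q(\theta',r')$ therefore has $v(\theta,\theta'')\le r^2+r'^2+3L^2rr'$. It follows that
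$$Q(\theta',r')\subseteq Q(\theta,r+2L^2r'). \tag{4.1}$$

We also use the chain rule for relative entropy over $T$ steps. For any matrix $K$,
$$\begin{aligned}\mathrm{KL}(\mathbb P_\theta\|\mathbb P_{\theta'})&=\frac12\mathbb E_\theta\sum_t|(A-A')x_t+(B-B')u_t|^2\\&\le|A-A'+(B-B')K|^2\,\mathbb E_\theta\sum_t|x_t|^2+|B-B'|^2\,\mathbb E_\theta\sum_t|u_t-Kx_t|^2 .\end{aligned}\tag{4.2}$$

*Proof of Theorem 2(1).* Let $\rho\in(0,1)$, to be chosen below, and put
$$g_T(\theta)=\mathbb P_\theta\big(Z_T(\theta)\le\rho\lambda_T\big).$$
We prove two claims about a box $Q(\theta,r)\subseteq U$ and a horizon $T\ge T_0$.

**Claim I.** *If $T\ge C_d\rho^{-2}r^{-4}$, the average of $g_T$ over $Q(\theta,r)$ is at most $e(11L\rho)^D$.*

Apply Proposition 3.3 with $\lambda=\rho\lambda_T$. By (4.1), we may take $Q^+=Q(\theta,r+2L^2\max\{s,\delta\})$. Since $\max\{s,\delta\}^4\le64d_uD/(\rho^2T)$, this radius is at most $(1+1/n)r$. The volume ratio is therefore at most $e$.

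**Claim II.** *If $T\le\rho^2r^{-4}/C_d$ and $g_T(\theta)\le1/4$, then $z_T(\theta')\ge\rho\lambda_T/32$ for every $\theta'\in Q(\theta,r)$.*

Suppose this fails at $\theta'$. Lemma 3.2(b) gives $\mathbb E_{\theta'}\sum_t|x_t|^2\le C_dT$. If the constant in the claim is large enough, then
$$\mathbb E_{\theta'}Z_T(\theta)\le2z_T(\theta')+C_dr^2T\le\rho\lambda_T/4 .$$
The event $\{Z_T(\theta)\le\rho\lambda_T\}$ thus has probability at least $3/4$ under $\theta'$, and at most $1/4$ under $\theta$. On the other hand, (4.2) with $K=K_\theta$ gives
$$\mathrm{KL}(\mathbb P_{\theta'}\|\mathbb P_\theta)\le C_dr^4T+r^2\rho\lambda_T<1/2 .$$
This contradicts Pinsker's inequality.

**Choice of scales.** Let $M$ be the least power of two above $C_d/\rho$, for a sufficiently large $C_d$. In particular, we require $M\ge4L^2n$. Set $r_j=M^{-j}$. Let $\mathcal T_j$ be the set of powers of two in $[M^{4j+2},M^{4j+6})$, and let $f_j=\sum_{T\in\mathcal T_j}g_T$.

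For large $j$ and $T\in\mathcal T_j$, Claim I applies to boxes of radius at least $r_j$, and Claim II applies to boxes of radius $2r_{j+2}$. The average of $f_j$ over any box in $U$ of radius at least $r_j$ is thus at most
$$\varepsilon:=4e(\log_2M)(11L\rho)^D .$$
Since $d_x+d_u\le D+1$, we have $\log_2M\le CD+\log_2(1/\rho)$. We can therefore choose $\rho$, depending only on $\kappa$, so that $\varepsilon\le10^{-3}$.

**Looking one level ahead.** Let $\bar f_j(\theta')$ be the average of $f_j$ over $Q(\theta',r_{j+1})$. We claim that, for large $j$ and $Q(\theta,2r_j)\subseteq U$,
$$\text{the average of }\bar f_j\text{ over }Q(\theta,r_j)\text{ is at most }2e\varepsilon. \tag{4.3}$$

To see this, fix $V$ and $\Delta$ with $|V|\le r_{j+1}^2$ and $|\Delta|\le r_{j+1}$. The map
$$\Phi(\theta')=\theta'+(V-\Delta K_{\theta'},\ \Delta)$$
differs from the identity by an $Lr_{j+1}$-Lipschitz map. For large $j$ it is therefore injective, with Jacobian at least $1/2$. By (4.1), it sends $Q(\theta,r_j)$ into $Q(\theta,(1+1/n)r_j)$. So $f_j\circ\Phi$ has average at most $2e\varepsilon$ over $Q(\theta,r_j)$. Averaging over $(V,\Delta)$ gives (4.3).

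**The construction.** Start from any interior point $\theta_{j_0}$ of $U$, with $j_0$ large. Choose successively $\theta_{j+1}\in Q(\theta_j,r_j)$ such that
$$\bar f_j(\theta_{j+1})\le\tfrac1{16}\qquad\text{and, if }j>j_0,\qquad f_{j-1}(\theta_{j+1})\le\tfrac14 .$$
By (4.3), the first condition fails on at most a $32e\varepsilon<1/10$ fraction of the box. The second fails on at most a quarter of it, because $\bar f_{j-1}(\theta_j)\le1/16$. So the choice is possible.

By (4.1), the compact boxes $Q(\theta_j,2r_j)$ are nested. Let $\theta$ be their common point. For every $j\ge j_0$, we have $f_j(\theta_{j+2})\le1/4$ and $\theta\in Q(\theta_{j+2},2r_{j+2})$. Claim II gives $z_T(\theta)\ge\rho\lambda_T/32$ for all large powers of two $T$.

Monotonicity of $z_T$ and Lemma 3.2(a) now give $\mathrm{Reg}_T(\theta)\ge c\lambda_T$ for all large $T$. Increasing $j_0$ brings $\theta$ arbitrarily close to the starting point, which proves density. ∎

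### 4.3 The Dimension of the Exceptional Set

Fix $\alpha\in(0,1/2]$ and let $\beta=1-\alpha$.

**Lemma 4.1.** *For every $\eta\in(0,1)$, the set $\mathrm{Fast}_\alpha\cap U$ is a countable union of sets $S$ that satisfy*
$$|\theta-\theta'|\le\eta\,v(\theta,\theta')^\beta\qquad\text{for all }\theta,\theta'\in S. \tag{4.4}$$

*Proof.* We will choose a small $c_0\in(0,1)$ and then a small $\varepsilon>0$. By Lemma 3.2(a), $\mathrm{Fast}_\alpha\cap U$ is a countable union of sets on each of which $z_T\le\varepsilon T^\alpha$ beyond a common threshold. Subdivide these into sets $S$ of sufficiently small diameter.

Suppose that $\theta,\theta'\in S$ violate (4.4). Define $y$ by $|\theta-\theta'|=\eta y^\beta$, so that $v(\theta,\theta')<y$. Let $T=\lfloor c_0y^{-2}\rfloor$ and $z=\varepsilon T^\alpha$. Because $S$ is small, $y$ is small and $T$ is large. By (4.2) and Lemma 3.2(b),
$$\mathrm{KL}(\mathbb P_\theta\|\mathbb P_{\theta'})\le C_dy^2T+y^{2\beta}z\le C_dc_0+\varepsilon\le1/8 .$$
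The total variation distance is therefore at most $1/4$.

Under $\mathbb P_\theta$, the events $\{Z_T(\theta)>8z\}$ and $\{Z_T(\theta')>8z\}$ then have probabilities at most $1/8$ and $3/8$. By Lemma 3.2(c), some trajectory in $\mathcal E_T$ avoids both. On this trajectory,
$$\tfrac T8|K_\theta-K_{\theta'}|^2\le2Z_T(\theta)+2Z_T(\theta')\le32z .$$
Lemma 3.1(c) now gives
$$\eta y^\beta\le L\big(16\sqrt\varepsilon\,T^{-\beta/2}+y\big)\le L\big(16\sqrt{2\varepsilon/c_0}+y^\alpha\big)y^\beta .$$
This is false when $\varepsilon$ and $y$ are small. ∎

*Proof of Theorem 2(3).* Fix an integer $M\ge2$ and apply Lemma 4.1 with $\eta^2=1/(2LM)$. Define the *width* of a set as the supremum of $v$ over its ordered pairs. By subdividing, we may assume that each $S$ has width at most one.

Let $S'\subseteq S$ have width at most $r\le1$, and fix $\theta_0\in S'$. By (4.4), $S'$ has diameter at most $\eta r^\beta$. The linear map $\theta\mapsto A+BK_{\theta_0}$ sends $S'$ into a ball of radius $r$ in $\mathbb R^N$. Cover this ball by $(9M)^N$ balls of radius $r/(4M)$. Two points of $S'$ that are sent to the same small ball satisfy
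$$v(\theta,\theta')\le\frac r{2M}+|B'-B|\,|K_\theta-K_{\theta_0}|\le\frac r{2M}+L\eta^2r^{2\beta}\le\frac rM ,$$
where the last step uses $2\beta\ge1$.

By induction, $S$ is covered by $(9M)^{Nk}$ subsets of width at most $r=M^{-k}$. Each subset has diameter at most $r^\beta$. Each also lies in a linear box with $N$ sides of length $O(r)$ and $D$ sides of length $O(r^\beta)$, so it is covered by $O(r^{-\alpha D})$ balls of radius $r$. These two coverings give
$$\dim_HS\le\min\{N_M/\beta,\ N_M+\alpha D\},\qquad N_M=N\,\frac{\log(9M)}{\log M}.$$
The same bound holds for $\mathrm{Fast}_\alpha$ by countable stability of Hausdorff dimension. Let $M\to\infty$. ∎

## 5 Algorithms and Proofs of the Upper Bounds (Theorems 3 and 4)

Throughout this section, the true system $\theta$ lies in $U$. The *loss* over a period is that period's contribution to $z_T(\theta)$. By Lemma 3.2(a), it suffices to bound losses.

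### 5.1 Two Subroutines

> **Probe$(a)$, for $a\ge1$.** Use the gain $K_\star$. For $j=1,\dots,d_u$:
> 1. At the current time $t_j$, add $ae_j$ to the input.
> 2. Take $x_{t_j+1}/a$ as column $j$ of $\widehat B$.
> 3. Wait for $\lceil\log_{1/\gamma}a\rceil$ steps.

> **Track$(S)$, for compact nonempty $S\subseteq U$.** Fix $\theta_0\in S$. For $k=0,1,\dots$:
> 1. Play $K_k=K_{\theta_k}$ for $2^k$ steps.
> 2. Regress $x_{t+1}$ on $x_t$ over these steps to obtain $\widehat F_k$.
> 3. Let $\theta_{k+1}$ be the lexicographically first minimizer of $|A'+B'K_k-\widehat F_k|$ over $(A',B')\in S$.

Our policies concatenate these routines and stretches of the gain $K_\star$. The bounds below hold for a routine that starts at a deterministic time after any such past, provided that earlier probes have finished.

Let $W_t=1+\sum_{i<t}\gamma^{t-1-i}|w_i|$. By Lemma 3.1(a), all the gains we use contract the same norm. Each pulse has decayed to constant size by the end of its wait. Hence
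$$|x_t|\le CW_t\ \text{ outside waits},\qquad |x_t|\le CW_t+Ca\gamma^{t-t_j}\ \text{ during the wait after }t_j . \tag{5.1}$$
It follows that Probe$(a)$ has loss at most $Cd_ua^2+C_d\log(2a)$.

Column $j$ of $a(\widehat B-B)$ equals $(A+BK_\star)x_{t_j}+w_{t_j}$, which has norm at most $CW_{t_j+1}$. By Young's convolution inequality, $(\sum_jW_{t_j+1}^2)^{1/2}$ is a $C$-Lipschitz function of the noise. Its mean square is at most $CD$. Gaussian concentration therefore gives a constant $C_1$, depending only on $\kappa$, such that
$$\mathbb P\big(a|\widehat B-B|>C_1(\sqrt D+y)\big)\le e^{-y^2}\qquad\text{for all }y\ge0 . \tag{5.2}$$

The next lemma is proved in Appendix A.

**Lemma 5.1 (Least squares).** *Suppose that a gain $K\in\{K_{\theta'}:\theta'\in U\}$, determined by the past, is played for $\tau$ steps. The loss is at most $C\tau\,\mathbb E|K-K_\theta|^2+C_d$. For $0<\varepsilon\le1$, the least squares estimate satisfies*
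$$\mathbb P\big(|\widehat F-(A+BK)|>\varepsilon\big)\le C_de^{-\tau\varepsilon^2/C_d}.$$

**Lemma 5.2 (Tracking).** *Run Track$(S)$ for $\tau$ steps.*

- (a) *Let $S=\{\theta'\in U:B'=\widetilde B\}$, where $\widetilde B$ is determined by the past and $|\widetilde B-B_\star|\le r_0$. The loss is at most $C\tau\,\mathbb E|\widetilde B-B|^2+C_d\log(2\tau)$.*
- (b) *Suppose that $S$ satisfies (4.4) for some $\eta>0$ and $\beta\in(1/2,1)$, and that $\eta L^\beta(\operatorname{diam}S)^{2\beta-1}\le2/3$. If $\theta\in S$, the loss is $O(\tau^{1-\beta})$.*

*Proof.* Put $h_k=|\theta_k-\theta|\le1$, $\varepsilon_k=|\widehat F_k-A-BK_k|$ and $\bar\varepsilon_k=\min\{\varepsilon_k,1\}$. By Lemma 5.1, $\mathbb E\bar\varepsilon_k^2\le C_d2^{-k}$, and the loss is at most
$$C\sum_{2^k\le\tau}2^k\,\mathbb Eh_k^2+C_d\log(2\tau).$$

For (a), compare the minimizer with the candidate $(A,\widetilde B)\in S$. This gives $h_{k+1}\le C|\widetilde B-B|+2\bar\varepsilon_k$, and the claim follows.

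For (b), compare the minimizer with $\theta$ itself. This gives $v(\theta,\theta_{k+1})\le2\varepsilon_k+Lh_kh_{k+1}$. By (4.4) and the condition on the diameter,
$$h_{k+1}\le\eta(2\varepsilon_k)^\beta+\eta L^\beta(h_kh_{k+1})^\beta\le\eta(2\varepsilon_k)^\beta+\tfrac13(h_k+h_{k+1}).$$
Thus $h_{k+1}\le O(\bar\varepsilon_k^\beta)+h_k/2$. Take $L^2$ norms and use $1/2<2^{-\beta/2}$ to obtain $\mathbb Eh_k^2=O(2^{-k\beta})$. Summing over $k$ proves (b). ∎

### 5.2 Exploration with Advice

Given $q\ge4$ and a duration $\tau$, set
$$\Gamma=\sqrt{D+\log q},\qquad a^2=\max\Big\{1,\frac\Gamma q\sqrt{\frac\tau{d_u}}\Big\},\qquad\varepsilon=\frac{12C_1\Gamma}{aq}.$$
Take a maximal $\varepsilon$-separated subset of the ball $\{B':|B'-B_\star|\le r_0\}$. By comparing volumes, at most $(2q+1)^D$ of these net points lie within $q\varepsilon$ of any one of them, counting the point itself.

Greedy coloring with $\lfloor(2q+1)^D\rfloor$ colors therefore keeps points of the same color more than $q\varepsilon$ apart. Give each $\theta\in U$ the color of the net point nearest to $B$, with a fixed rule for ties.

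> **Decode$(q,i,\tau)$.** Run the following for $\tau$ steps in total.
> 1. Run Probe$(a)$.
> 2. If a net point of color $i$ lies within $q\varepsilon/2$ of $\widehat B$, call it $\widetilde B$. Otherwise, let $\widetilde B$ be the projection of $\widehat B$ onto the ball.
> 3. Run Track$(\{\theta'\in U:B'=\widetilde B\})$.

**Lemma 5.3.** *Decode$(q,i,\tau)$ has loss at most $Cq\Gamma\sqrt{d_u\tau}+C_d\log(2\tau)$. If $\theta$ has color $i$, the loss is at most $Cq^{-1}\Gamma\sqrt{d_u\tau}+C_d\log(2\tau)$.*

*Proof.* By the bound for Probe and Lemma 5.2(a), the loss is at most
$$Cd_ua^2+C\tau\,\mathbb E|\widetilde B-B|^2+C_d\log(2\tau).$$
Let $X=|\widehat B-B|$. By (5.2), we have $(\mathbb EX^4)^{1/2}\le CD/a^2$ and $\mathbb P(X>q\varepsilon/4)\le q^{-4}$.

In every case $|\widetilde B-B|\le X+q\varepsilon/2$, and so $\mathbb E|\widetilde B-B|^2\le C\Gamma^2/a^2$.

Now suppose that $\theta$ has color $i$. If $X\le q\varepsilon/4$, the net point nearest to $B$ lies within $q\varepsilon/4+\varepsilon\le q\varepsilon/2$ of $\widehat B$. It is then selected, and $|\widetilde B-B|\le\varepsilon$. Otherwise $|\widetilde B-B|\le3X$. By Cauchy–Schwarz,
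$$\mathbb E|\widetilde B-B|^2\le\varepsilon^2+\frac{CD}{a^2q^2}\le\frac{C\Gamma^2}{a^2q^2}.$$
Substituting the value of $a$ proves both claims. ∎

*Proof of Theorem 3 and the upper bound in Corollary 1.* Partition $U$ by color, and use Decode$(q,i,T)$ for color $i$. The theorem follows from Lemma 5.3, because $\Gamma\sqrt{d_uT}=\lambda_T\sqrt{1+(\log q)/D}$.

For the corollary, take $q=(2^{b/D}-1)/2$ if $2^{b/D}\ge9$. Otherwise, use Decode$(4,1,T)$ without advice and apply the first bound of Lemma 5.3. ∎

*Proof of Theorem 4(1).* Let $q_j=j^{1/D}$ and $\tau_j=(j!)^6$. Run Decode$(q_j,i_j,\tau_j)$ for $j=j_0,j_0+1,\dots$, where $j_0$ is large enough that $q_j\ge4$ and all probes finish. Let $T_j$ be the time at which phase $j$ ends.

Whatever the colors are, Lemma 5.3 bounds the total loss before phase $j$ by $O(j^2\sqrt{\tau_{j-1}})=O(\sqrt{\tau_j}/j)$. If $i_j$ is the color of $\theta$ in phase $j$, then
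$$z_{T_j}(\theta)=O\big(j^{-1/D}\sqrt{\tau_j\log j}\big)=\sqrt{T_j}\,(\log T_j)^{-1/D+o(1)} .$$

Draw the colors $i_j$ independently and uniformly. For each $\theta$, the color $i_j$ is correct with probability at least $3^{-D}/j$. By the second Borel–Cantelli lemma, it is almost surely correct infinitely often. By Fubini's theorem, some fixed sequence of colors is correct infinitely often for almost every $\theta\in U$. ∎

### 5.3 Large Classes That Need No Exploration

**Lemma 5.4.** *Let $0<\alpha<1/2$ and $\sigma<\phi(\alpha)$. Every open ball in $U$ contains a compact set $S$ with $\dim_HS\ge\sigma$ such that, for all $\theta\in S$, Track$(S)$ has loss $O(\tau^\alpha)$ over $\tau$ steps.*

*Proof.* Let $\beta=1-\alpha$, let $M$ be large, and put $m=M^\beta$. Set
$$n_1=\big\lfloor\min\{(m/6)^D,(M/6)^N\}\big\rfloor,\qquad n_2=\big\lfloor(M/6)^N/n_1\big\rfloor .$$
By comparing volumes, we can choose two families of matrices in Frobenius unit balls:

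- $\Delta_i\in\mathbb R^{d_x\times d_u}$ for $i\le n_1$, pairwise at least $6/m$ apart;
- $Y_{ij}\in\mathbb R^{d_x\times d_x}$ for $i\le n_1$ and $j\le n_2$, pairwise at least $6/M$ apart.

Let $l_0$ be large, and let $\theta^{l_0}$ be the center of the given ball. For a word $(i_l,j_l)_{l\ge l_0}$, define
$$\theta^{l+1}=\theta^l+\big(M^{-l}Y_{i_lj_l}-m^{-l}\Delta_{i_l}K_{\theta^l},\ \ m^{-l}\Delta_{i_l}\big).$$
The steps from index $l$ onward have total length at most $Cm^{-l}$. The sequence therefore stays in the ball and converges, and its limit depends continuously on the word. Let $S$ be the compact set of all limits.

*Loss.* Suppose that the words of $\theta$ and $\theta'$ first differ at index $k$. From that index onward, all gains in both recursions lie within $Cm^{-k}$ of $K_\theta$. Summing the increments gives
$$v(\theta,\theta')\ge M^{-k}\Big(\frac6M-\frac2{M-1}\Big)-Cm^{-2k}\ge M^{-k-1}. \tag{5.3}$$
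The last step holds for large $l_0$, because $m^2>M$. Consequently,
$$|\theta-\theta'|\le Cm^{-k}\le Cm\,v(\theta,\theta')^\beta .$$
This is (4.4) with $\eta=Cm$, which does not depend on $l_0$. Increasing $l_0$ shrinks the diameter of $S$ until Lemma 5.2(b) applies.

*Dimension.* Consider two points of $S$ at distance at most $r$. By (5.3) and the bound $v(\theta,\theta')\le2L|\theta-\theta'|$, their words agree up to index $\log_M(1/r)-O(1)$.

The matrix $B$ depends only on the letters $i_l$. If these first differ at index $l$, then
$$|B-B'|\ge m^{-l}\Big(\frac6m-\frac2{m-1}\Big)\ge m^{-l-1}.$$
So the letters $i_l$ agree up to index $\log_m(1/r)-O(1)$.

The image of the uniform measure on words therefore gives mass $O(r^{\sigma_M})$ to every set of diameter $r$, where
$$\sigma_M=\frac{\log n_1}{\log m}+\frac{\log n_2}{\log M}.$$
By the mass distribution principle, $\dim_HS\ge\sigma_M$. Finally, as $M\to\infty$,
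$$\sigma_M\to\min\{D,N/\beta\}+N-\min\{\beta D,N\}=\phi(\alpha).\qquad∎$$

### 5.4 Completing the Proof

It remains to combine these classes into one policy. We do so with a preliminary test, as in Hodges' superefficient estimator.

*Proof of Theorem 4(2).* Let $S_0=\{\theta\in U:B=B_\star\}$, which has dimension $N$. Enumerate the rational pairs $(\alpha_j,\sigma_j)$, $j\ge1$, with $0<\alpha_j<1/2$ and $\sigma_j<\phi(\alpha_j)$.

Choose disjoint balls in $U\setminus S_0$ that converge to $\theta_\star$. In the $j$th ball, place the set $S_j$ that Lemma 5.4 provides for $(\alpha_j,\sigma_j)$. The union $\bigcup_{j\ge0}S_j$ is closed.

The policy runs in phases of length $2^k$ for $k\ge k_0$, where $k_0$ is large enough that all probes finish. Phase $k$ proceeds as follows.

> 1. Run Probe$(k^2)$ to obtain $\widehat B$.
> 2. Play $K_\star$ for $k^4$ steps to obtain $\widehat F$, and set $\widehat\theta=(\widehat F-\widehat BK_\star,\widehat B)$.
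> 3. If some $S_j$ lies within $1/k$ of $\widehat\theta$, run Track$(S_j)$ for the least such $j$. Otherwise, run Decode with $q=4$ and $i=1$. Continue until the phase ends.

The first two steps have loss $O(k^4)$. By (5.2) and Lemma 5.1, the event $|\widehat\theta-\theta|>1/k$ has probability $O(e^{-k^2/C_d})$. By (5.1), the increase of $Z_T(\theta)$ over the phase has $L^2$ norm $O(2^k)$. By Cauchy–Schwarz, this event contributes $o(1)$ to the loss.

On the complementary event, the selection is correct for all large $k$:

- If $\theta\in S_j$, then $\theta$ has positive distance from $S_0,\dots,S_{j-1}$, so $S_j$ is selected.
- If $\theta$ lies in no $S_j$, then it has positive distance from their union, so Decode is selected.

The terms of $Z_T$ are nonnegative. The loss on this event is therefore at most the loss that the correct routine would incur if it were always selected.

Summing over phases and using Lemmas 5.2–5.4, we obtain regret $O(\log^5T)$ on $S_0$, regret $O(T^{\alpha_j})$ on $S_j$, and regret $O(\sqrt T)$ at every other point of $U$. In particular, $S_j\subseteq\mathrm{Fast}_\alpha$ whenever $\alpha_j<\alpha$. Continuity of $\phi$ gives $\dim_H\mathrm{Fast}_\alpha\ge\phi(\alpha)$, and Theorem 2(3) gives equality. ∎

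## 6 Conclusion

The rate of naive exploration is a lower bound on all but an exponentially small fraction of systems near any nondegenerate instance. We have found the sharp volume exponent of the exceptions at a given horizon, and their sharp dimension as the horizon grows.

Three questions remain open.

- The bounds on advice differ by a factor $\sqrt{1+b/D^2}$, and we do not know whether this factor is necessary.
- Our constructions use a known nominal system, and we make no claim that they are computationally efficient.
- We have excluded singular $A$. There, some undetectable perturbations leave the optimal gain unchanged, and we expect the dimension formula to depend on the rank.

## Appendix A: Technical Tools

### A.1 Proof of Lemma 3.1

At $\theta_\star$ we have $P=R_x+K^\top K+F^\top PF$. Hence $\|K_\star\|^2\le\kappa$ and $F_\star^\top P_\star F_\star\preceq(1-1/\kappa)P_\star$. Since $\sqrt{1-1/\kappa}<\gamma$, part (a) follows by continuity.

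The maps $P_\theta$ and $K_\theta$ are analytic on the set of stabilizable systems. With $V=\dot A+\dot BK$, their derivatives are (Simchowitz and Foster, 2020, Lemma 3.1 and Appendix B.2)
$$\dot P=\sum_{j\ge0}(F^j)^\top(F^\top PV+V^\top PF)F^j,\qquad H\dot K=-\dot B^\top PF-B^\top PV-B^\top\dot PF .$$
At $\theta_\star$ these give $|\dot P|\le C|V|$ and $|\dot K|\le C|\dot\theta|$. Since $\|(P_\star F_\star)^{-1}\|\le\kappa$, we can also solve the second identity for $\dot B$. Together with $\dot A=V-\dot BK$, this gives $|\dot\theta|\le C(|\dot K|+|V|)$.

The derivative of $\theta\mapsto(K_\theta,A+BK)$ is continuous in $(\theta,K)$. For small $r_0$, it is therefore uniformly close to its value at $(\theta_\star,K_\star)$. Integrating along segments in the convex set $U$ proves (b) and (c), with the constants doubled. ∎

### A.2 A Covariance Bound

The Hanson–Wright inequality (Rudelson and Vershynin, 2013) states that, for a standard Gaussian vector $g$ and any square matrix $G$,
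$$\mathbb P\big(|g^\top Gg-\operatorname{tr}G|>y\big)\le2\exp\big(-c\min\{y^2/|G|^2,\ y/\|G\|\}\big),$$
where $c$ is absolute.

Let $\bar x_1=0$ and $\bar x_{t+1}=F\bar x_t+w_t$, where $\|F^j\|\le C\gamma^j$. The linear map from $(w_t)$ to $(\bar x_t)$ has norm at most $C$. For a unit vector $y$, the sum $\sum_{t\le T}\langle y,\bar x_t\rangle^2$ is thus a Gaussian quadratic form of norm at most $C$ and rank at most $T$. It lies within $T/8$ of its mean except with probability $2e^{-cT}$.

Take a union bound over a $1/4$-net of the sphere with $9^{d_x}$ points, and use $\mathbb E\sum_{t\le T}\bar x_t\bar x_t^\top\succeq(T-1)I$. For $T\ge4$, this gives
$$\mathbb P\Big(\sum_{t\le T}\bar x_t\bar x_t^\top\not\succeq\tfrac T2I\Big)\le\min\{1,\,2\cdot9^{d_x}e^{-cT}\}\le C_de^{-T/C_d}. \tag{A.1}$$
The final bound is trivial for $T<4$.

### A.3 Proof of Lemma 3.2

We drop the subscript $\theta$. In (a) and (b), we may assume that the right side is finite. Put $\zeta_t=u_t-Kx_t$ and $Z^H=\sum_{t\le T}|\zeta_t|_H^2$, so that $Z_T\le Z^H\le CZ_T$. Summing the Bellman identity
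$$\ell(x,u)+|Ax+Bu|_P^2=|x|_P^2+|u-Kx|_H^2$$
along the trajectory gives
$$\mathrm{Reg}_T=\mathbb EZ^H-\mathbb E|x_{T+1}|_P^2 .$$
This proves the first half of (a).

Write $x_t=\bar x_t+\tilde x_t$, where $\bar x_t$ is as in Section A.2 with $F=F_\theta$. Then $\tilde x_1=0$ and $\tilde x_{t+1}=A\tilde x_t+B(K\tilde x_t+\zeta_t)$. Applied to this noiseless system, the Bellman identity gives
$$\sum_{t\le T}|\tilde x_t|^2+|\tilde x_{T+1}|_P^2\le Z^H. \tag{A.2}$$

Part (b) follows, since $\mathbb E\bar x_t\bar x_t^\top\preceq CI$. Part (c) follows from (A.1), (A.2) and the inequality $x_tx_t^\top\succeq\frac12\bar x_t\bar x_t^\top-|\tilde x_t|^2I$.

Finally, (A.2) gives $\mathbb E|x_{T+1}|_P^2\le(1+1/L)\,\mathbb EZ^H+C_d$. Since $\ell(x,u)\ge|x|_P^2/L$,
$$\mathrm{Reg}_{T+1}\ge\mathbb EZ^H-(1-1/L)\,\mathbb E|x_{T+1}|_P^2-\operatorname{tr}P\ge L^{-2}\,\mathbb EZ^H-C_d .$$
This is the second half of (a). ∎

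### A.4 Proof of Lemma 5.1

Let the period start at time $t_0$, and let $F=A+BK$. Write $x_t=\bar x_t+F^{t-t_0}x_{t_0}$. Conditionally on the past, $\bar x_t$ is a process of the form in Section A.2. By (5.1),
$$\sum_t|F^{t-t_0}x_{t_0}|^2\le CW_{t_0}^2 .$$
Gaussian concentration gives $\mathbb P(W_{t_0}>y)\le C_de^{-y^2/C_d}$. The conditional covariance of $\bar x_t$ is at most $CI$, and $|K-K_\theta|\le L$. These facts prove the loss bound.

The same facts and (A.1) show that $\sum_tx_tx_t^\top\succeq\tau I/8$ except with probability $C_de^{-\tau/C_d}$. On this event,
$$|\widehat F-F|\le\frac8\tau\Big|\sum_tw_t\bar x_t^\top\Big|+\frac C\tau\,W_{t_0}\sum_{t\ge t_0}\gamma^{t-t_0}|w_t| .$$

Conditionally on the past, each entry of $\sum_tw_t\bar x_t^\top$ is a centered Gaussian quadratic form of norm at most $C$ and rank at most $2\tau$. By Hanson–Wright and a union bound over entries, the first term exceeds $\varepsilon/2$ with probability at most $C_de^{-\tau\varepsilon^2/C_d}$.

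The second term exceeds $\varepsilon/2$ only if one of its two random factors exceeds $\sqrt{c\tau\varepsilon}$. Both factors have tails bounded by $C_de^{-y^2/C_d}$, so this has probability at most $C_de^{-\tau\varepsilon/C_d}$. Since $\varepsilon\le1$, the claim follows. ∎
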